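# Selective State-Space Models Are Universal Below the Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Clocked diagonal selective state-space models approximate every continuous causal map on a compact domain and a finite horizon $T$. The known construction uses about $M^T$ state coordinates, where $M$ is the size of a net of the input domain. We determine how many are needed. For scalar targets bounded by one on a vocabulary of $M\ge T\log T$ tokens, and accuracy $\varepsilon\le\min\{1/100,1/\log T\}$, the optimal width is, up to absolute constants,

$$\frac{M^{T-1}}{T}\cdot\frac{\log(1/\varepsilon)}{\log(T/\varepsilon)}.$$

The upper bound holds on every compact domain once the discretization error of the net is added. It keeps strictly contractive gates and a linear readout that depends only on the clock. When $\varepsilon=T^{-o(1)}$, the scan has only $o(M^T)$ adjustable numbers, yet it matches all $M^T$ entries of an arbitrary target table to accuracy $\varepsilon$. The proof hides product tensors in Gaussian noise and reaches the target by reflecting a random tensor about its mean.

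## 1 Introduction

The cost of a recurrent sequence model is governed by the size of its state. Attention keeps every earlier token available (Vaswani et al., 2017), whereas a recurrent model carries a fixed number of scalars from one position to the next. State-space models (SSMs) update these scalars linearly (Gu et al., 2022). Selective SSMs such as Mamba let the current token choose the coefficients of the update (Gu and Dao, 2024).

Maruyama (2026, Theorem 3.1) proved that selection suffices for universality. A diagonal scan with a clock, gates in $(0,1)$ and a linear readout approximates any continuous causal map. His construction samples the target on a net of $M$ points and spends one coordinate on each sampled prefix, so its width is $\sum_{t=1}^T M^t$. He also showed that targets with short nonnegative factorizations need fewer coordinates. The width required for general targets was left undetermined.

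Counting parameters suggests an answer. On $M$ tokens, one state coordinate is described by about $MT$ numbers, and a scalar target is described by about $M^T$. Exact representation therefore needs width of order $M^{T-1}/T$. Classical results on tensor rank reach the same order.

We show that uniform approximation is possible below this count, for every bounded target, and we find the optimal order. The reason is that a product of $T$ gates responds strongly to small changes in its factors. Each adjustable number can consequently carry about $\log(T/\varepsilon)$ bits, while each target value requires only about $\log(1/\varepsilon)$. The main work is to make this extra capacity available for a worst-case target and on every input sequence.

Our contributions are the following.

- We reduce the width for scalar outputs from $\sum_t M^t$ to $O(M^{T-1}/T)$ for all nets. For $M\ge T\log T$ we gain a further factor of up to $\log T/\log\log T$ (Theorem 3.1).
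- We prove a lower bound for arbitrary selectors. It matches the upper bound in $M$, $T$ and $\varepsilon$ simultaneously over the range stated in the abstract (Theorem 4.1 and Corollary 4.2).
- For Lipschitz targets on a cube, we determine the optimal width within a factor $O(\log T)$, uniformly in dimension and accuracy (Corollary 4.3).

Section 2 fixes the model. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats internal clocks and neural selectors, and Section 6 discusses earlier work. The appendices prove two supporting lemmas.

## 2 Selective scans and product tensors

Throughout, $T\ge3$ and $M\ge2$, and $[M]=\{1,\dots,M\}$. Logarithms are natural. The constants $c,C$ and those in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 2.1 Causal maps and nets

Let $X\subset\mathbb R^d$ be nonempty and compact, with distances measured in any norm. A continuous causal map is a family $F=(F_t)_{t\le T}$ of continuous maps $F_t:X^t\to\mathbb R^m$. Errors are measured in the norm $\|F\|=\max_t\sup_x\|F_t(x)\|_2$. The modulus of continuity is

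$$\omega_F(r)=\sup\Big\{\|F_t(x)-F_t(z)\|_2:\ t\le T,\ \max_{s\le t}\|x_s-z_s\|\le r\Big\}.$$

By compactness, $\omega_F$ is right-continuous, and $\omega_F(0)=0$. Points $\xi_1,\dots,\xi_M\in X$ form an *$r$-net* if every point of $X$ is within distance $r$ of one of them. A finite vocabulary is its own $0$-net.

### 2.2 Clocked diagonal selective SSMs

**Definition 2.1** (Maruyama, 2026). A clocked diagonal selective SSM of width $N$, or *scan*, has continuous selectors $\lambda,b,C$ on $X\times[T]$, with values in $(0,1)^N$, $\mathbb R^N$ and $\mathbb R^{m\times N}$ respectively. It computes

$$h_0=0,\qquad h_t=\lambda(x_t,t)\odot h_{t-1}+b(x_t,t),\qquad \widehat y_t=C(x_t,t)h_t.$$

The readout is *clock-only* if $C(x,t)$ does not depend on $x$.

### 2.3 Product tensors

A tensor of order $t$ is a real array indexed by $[M]^t$. We write $|f|$ for its Euclidean norm and $\|f\|_\infty$ for its largest absolute entry. A *product* is a tensor $v_1\otimes\dots\otimes v_t$. It is *positive* if all entries of all factors are positive.

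Let $\mathcal R_n$ be the closure of the set of real linear combinations of at most $n$ products. Define $\mathcal P_n$ in the same way using positive products, still with coefficients of either sign. Then $\mathcal R_n+\mathcal R_{n'}\subset\mathcal R_{n+n'}$, and likewise for $\mathcal P$.

**Lemma 2.2** (Positive products).

(a) *Every tensor of order $t\ge1$ belongs to $\mathcal P_{16M^{t-1}/t}$.*

(b) *For tensors of order $T$, we have $\mathcal R_n\subset\mathcal P_{n+32M^{T-2}}$.*

Appendix A proves this lemma by adapting a classical covering argument.

## 3 Universal approximation by hidden product tensors

### 3.1 Main theorem

**Theorem 3.1** (Universality below the parameter count). *Let $X$ have an $r$-net of $M$ points. Let $F$ be continuous and causal with $\|F\|\le1$, and let $0<\varepsilon\le1/2$. There is a scan with clock-only readout whose error is less than $\omega_F(r)+\varepsilon$ and whose width satisfies*

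$$N\le C\,m\,\frac{M^{T-1}}{T}\,\min\left\{1,\ \frac{\log(1/\varepsilon)+\log\log T}{\log T}+\frac TM\right\}.\tag{1}$$

*Moreover, width $64mM^{T-1}/T$ suffices for every $\varepsilon>0$, with no restriction on $\|F\|$.*

The theorem rests on the following proposition, proved in Section 3.2.

**Proposition 3.2** (Entrywise compression). *Let $M\ge T$ and $0<\varepsilon\le1/2$. For every tensor $f$ of order $T$ there is $g\in\mathcal R_{n(\varepsilon)}$ with*

$$\|f-g\|_\infty\le\varepsilon\,\frac{|f|}{M^{T/2}},\qquad n(\varepsilon)=C\,\frac{M^{T-1}}{T}\cdot\frac{\log(1/\varepsilon)+\log\log T}{\log T}.$$

*Proof of Theorem 3.1.*

**(i) From tables to scans.** This step follows Maruyama (2026, Proposition B.2). For $r'>r$, normalize the functions $(r'-\|x-\xi_j\|)_+$ to a continuous partition of unity $\phi_1,\dots,\phi_M$. Let $V^t_j=F_t(\xi_{j_1},\dots,\xi_{j_t})$ for $j\in[M]^t$.

Suppose that $\|\widetilde V^t_j-V^t_j\|_2\le\delta$ for all $t,j$, and that output coordinate $\ell$ of $\widetilde V^t$ is a combination of $n_{t,\ell}$ positive products. Rescale each term $\alpha\,v_1\otimes\dots\otimes v_t$ so that its factors have entries in $(0,1)$. Then

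$$\bar v_s(x)=\sum_{i=1}^M v_s(i)\phi_i(x)\in(0,1).$$

Assign one state coordinate to this term. Its injection $b$ is $\bar v_1(x)$ at time $1$ and zero afterwards. Its gate is $\bar v_s(x)$ at times $2\le s\le t$ and $1/2$ otherwise. It is read only at time $t$, into output $\ell$, with coefficient $\alpha$. The resulting scan outputs

$$\widehat y_t=\sum_{j\in[M]^t}\widetilde V^t_j\prod_{s=1}^t\phi_{j_s}(x_s).$$

The weights are nonnegative and sum to one. They vanish unless every $\xi_{j_s}$ is within $r'$ of $x_s$, so the error is at most $\omega_F(r')+\delta$.

Now let $r'\downarrow r$ and pass to closures. If the coordinates of $\widetilde V^t$ lie in $\mathcal P_{n_{t,\ell}}$, then for every $\tau>0$, width $\sum n_{t,\ell}$ achieves error less than $\omega_F(r)+\delta+\tau$.

**(ii) Counting coordinates.** Since $T/(T-k)\le k+1$ for $0\le k<T$,

$$\sum_{t=1}^T\frac{16M^{t-1}}t\le\frac{16M^{T-1}}T\sum_{k\ge0}(k+1)2^{-k}=\frac{64M^{T-1}}T.\tag{2}$$

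Lemma 2.2(a), with $\delta=0$, now gives the last assertion of the theorem. It also gives (1) whenever the minimum equals $1$, which includes the case $M<T$.

Suppose $M\ge T$. Let $\rho_\ell$ be the root mean square of coordinate $\ell$ of $V^T$, so that $\sum_\ell\rho_\ell^2\le1$. By Proposition 3.2 and Lemma 2.2(b), that coordinate is entrywise within $\varepsilon\rho_\ell/2$ of an element of $\mathcal P_{n(\varepsilon/2)+32M^{T-2}}$. Thus $\delta=\varepsilon/2$ is admissible. The tables at times $t<T$ cost $O(mM^{T-2})$ coordinates, by the calculation in (2). Adding these counts gives (1). □

### 3.2 The compression mechanism

Write $D=M^T$ and $L=\log T$. Let $G$ be a tensor of order $T$ with independent standard Gaussian entries.

Adding to $G$ a random product of squared norm $MTL/8$ has almost the same effect on its distribution as adding more Gaussian noise. Repeating this step shows that a Gaussian tensor is close to a short sum of products. To treat an arbitrary $f$, we then build a compressible random tensor $Y$ whose distribution is nearly symmetric about $f/2$. The tensor $f-Y$ is then compressible too, and so is $f=Y+(f-Y)$.

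Both steps use one comparison. For a random tensor $Z$ with an independent copy $Z'$, define

$$\mathcal E(Z)=\mathbb E\,\psi(\langle Z,Z'\rangle),\qquad \psi(u)=e^u-1-u-u^2/2.$$

**Lemma 3.3** (Replacement under noise). *Let $Z,W$ be independent of $G$, with the same mean and covariance. Assume that each is either bounded or distributed as $N(0,\gamma I)$ with $\gamma<1$. For every $1$-Lipschitz function $\Phi$,*

$$|\mathbb E\Phi(G+Z)-\mathbb E\Phi(G+W)|\le\sqrt{\mathcal E(Z)}+\sqrt{\mathcal E(W)}.$$

*Proof.* Relative to the law of $G$, the density of $G+z$ is $p_z(y)=\exp(\langle y,z\rangle-|z|^2/2)$. Remove its Hermite components of degree at most two:

$$k_z(y)=p_z(y)-1-\langle y,z\rangle-\tfrac12\big(\langle y,z\rangle^2-|z|^2\big).$$

Components of different degrees are orthogonal, and the degree-$j$ components of $p_z,p_{z'}$ have inner product $\langle z,z'\rangle^j/j!$. Hence

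$$\mathbb E\,k_z(G)=0,\qquad \mathbb E\,k_z(G)k_{z'}(G)=\psi(\langle z,z'\rangle).$$

It follows that $\mathbb E_Zk_Z$ has mean zero and squared $L^2$ norm $\mathcal E(Z)$. Fubini's theorem applies because $\mathbb Ee^{\langle Z,Z'\rangle}$ and all moments of $Z$ are finite. The same holds for $W$.

Since the first two moments agree, the densities of $G+Z$ and $G+W$ differ by $\mathbb E_Zk_Z-\mathbb E_Wk_W$. Apply Cauchy–Schwarz and the Gaussian Poincaré inequality $\operatorname{Var}\Phi(G)\le1$. □

For a product $v=v_1\otimes\dots\otimes v_T$ of unit vectors, define the tangent space

$$\mathcal T_v=\Big\{\sum_{s=1}^T v_1\otimes\dots\otimes v_{s-1}\otimes a_s\otimes v_{s+1}\otimes\dots\otimes v_T:\ a_s\perp v_s\Big\}.$$

Its elements are the derivatives of $\bigotimes_s(v_s+\tau a_s)$ at $\tau=0$, so $\mathcal T_v\subset\mathcal R_2$. The $T$ summands are mutually orthogonal. Let $P_v$ be the orthogonal projection onto $\mathcal T_v$.

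A *random* $v$ will always have independent factors, uniform on the unit sphere. From $\mathbb Ev_sv_s^\top=I/M$ we obtain

$$\mathbb Ev=0,\qquad\mathbb Evv^\top=\frac ID,\qquad\mathbb EP_v=\frac{T(M-1)}D\,I.\tag{3}$$

**Lemma 3.4** (Small overlaps). *There is an absolute $T_0$ such that, for $M\ge T\ge T_0$, each of the following random tensors satisfies $\mathcal E\le D^{-4/3}$:*

(a) *$\beta v$, and a Gaussian tensor with law $N(0,\beta^2I/D)$, where $\beta^2=MTL/8$;*

(b) *$w+z(v)$, where $w$ is deterministic with $|w|\le MT/\sqrt D$, and $z(v)\in\mathcal T_v$ is measurable with $|z(v)|^2\le MT/16$.*

The proof is in Appendix B. The factor $\log T$ in (a) comes from a harmonic sum.

*Proof of Proposition 3.2.* If $T$ is bounded or $\varepsilon<1/T$, Lemma 2.2(a) suffices. Assume therefore that $T$ exceeds a large absolute constant and that $\varepsilon\ge1/T$. By scaling, it is enough to achieve entrywise error $\varepsilon$ whenever $|f|\le\sqrt D$. Put

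$$n_*=\frac D{MTL}.$$

We will use $O(n_*\log(L/\varepsilon))$ products.

We need the theorem of Kashin (1977), in the form due to Garnaev and Gluskin (1984). There is an absolute $C_1\ge1$ such that, for $1\le k\le M$, some subspace $U\subset\mathbb R^M$ of dimension at most $k$ satisfies

$$\min_{u\in U}\|y-u\|_\infty\le C_1\sqrt{\frac{\log(eM/k)}k}\,|y|\qquad(y\in\mathbb R^M).\tag{4}$$

Take $k=\lceil M/L\rceil$. The right side of (4) is then at most $C_1L|y|/\sqrt M$. Set $\eta=\varepsilon/(5C_1L)$, so that $T^{-2}\le\eta<1$.

A *line* is a set of $M$ entries obtained by varying only the last index. Let $\mathcal N$ be the set of tensors whose restriction to every line has norm at most $2\eta\sqrt M$. All distances below are Euclidean.

**(i) Removing large tangent components.** While some $v$ satisfies $|P_vf|^2>MTL$, replace $f$ by $f-P_vf$. Each replacement lowers $|f|^2$ by more than $MTL$, so there are at most $n_*$ of them. The removed part lies in $\mathcal R_{2n_*}$. We may therefore assume

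$$|f|\le\sqrt D,\qquad |P_vf|^2\le MTL\quad\text{for all }v.$$

Define

$$Z=\frac{P_vf}{4\sqrt L},\qquad\mu=\mathbb EZ,\qquad n_2=\lceil n_*\rceil,\qquad A=\frac{2\sqrt L\,D}{n_2T(M-1)}.$$

By (3),

$$2An_2\mu=f,\qquad |2\mu|\le\frac{MT}{\sqrt D},\qquad |Z|^2\le\frac{MT}{16},\qquad 1\le A\le4L^{3/2}.\tag{5}$$

**(ii) Compressing Gaussian noise.** Let $\beta^2=MTL/8$ and $\gamma=\beta^2/D=1/(8n_*)$. Put $\sigma_j=A(1+\gamma)^{-j/2}$, and let $n_1$ be the first index with $\sigma_{n_1}\le\eta$. Then

$$n_1=O\big(n_*\log(L/\varepsilon)\big),\qquad n_1,n_2\le D.$$

For $0\le j\le n_1$, set

$$d_j=\mathbb E\operatorname{dist}\big(\sigma_jG,\ \mathcal R_{n_1-j}+\mathcal N\big).$$

The tensor $\sigma_{j-1}G$ has the law of $\sigma_j(G+W)$, where $W\sim N(0,\gamma I)$ is independent of $G$. By (3), $W$ and $\beta v$ have the same mean and covariance. Lemmas 3.3 and 3.4(a) give

$$d_{j-1}\le\mathbb E\operatorname{dist}\big(\sigma_jG+\sigma_j\beta v,\ \mathcal R_{n_1-j+1}+\mathcal N\big)+2AD^{-2/3}\le d_j+2AD^{-2/3}.$$

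The second inequality holds because $\sigma_j\beta v$ is a single product.

A standard Gaussian vector $g\in\mathbb R^M$ satisfies the concentration bound $\Pr(|g|>\sqrt M+a)\le e^{-a^2/2}$ for $a\ge0$. Integrating gives $\mathbb E(|g|-2\sqrt M)_+^2\le2e^{-M/2}$. Summing over the $D/M$ lines shows that $d_{n_1}\le\sqrt D\,e^{-M/4}$. Therefore

$$d_0=\mathbb E\operatorname{dist}(AG,\mathcal R_{n_1}+\mathcal N)\le\sqrt D\,e^{-M/4}+2AD^{1/3}.\tag{6}$$

**(iii) Reflecting about the mean.** Let $Z_1,\dots,Z_{n_2}$ be independent copies of $Z$, independent of $G$. Set

$$Y=A\Big(G+\sum_{i=1}^{n_2}Z_i\Big),\qquad\mathcal S=\mathcal R_{n_1+2n_2}+\mathcal N.$$

Each $Z_i$ lies in $\mathcal R_2$, so $\mathbb E\operatorname{dist}(Y,\mathcal S)\le d_0$. By (5) and the symmetry of $G$, the tensor $f-Y$ has the law of

$$A\Big(G+\sum_{i=1}^{n_2}(2\mu-Z_i)\Big).$$

The variables $Z_i$ and $2\mu-Z_i$ have the same mean and covariance. By (5), both satisfy Lemma 3.4(b). Replace the $Z_i$ one at a time, conditioning on the other summands and applying Lemma 3.3. This gives

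$$\mathbb E\operatorname{dist}(f-Y,\mathcal S)\le d_0+2An_2D^{-2/3}.$$

By (6), some realization of $Y$ satisfies

$$\operatorname{dist}(Y,\mathcal S)+\operatorname{dist}(f-Y,\mathcal S)\le2\sqrt D\,e^{-M/4}+6AD^{1/3}<T^{-3}\sqrt D.$$

The last inequality uses $M\ge T$ and the assumption that $T$ is large. Consequently

$$f=g_0+y+E,\qquad g_0\in\mathcal R_{2n_1+4n_2},\quad y\in\mathcal N+\mathcal N,\quad|E|\le T^{-3}\sqrt D.$$

**(iv) Controlling every entry.** The number of lines on which $E$ has norm greater than $\eta\sqrt M$ is at most

$$\frac{T^{-6}D}{\eta^2M}\le\frac D{MT^2}\le n_*.$$

A tensor supported on one line is a product. Thus $n_*$ products reproduce $y+E$ exactly on these lines.

On each remaining line, $y+E$ has norm at most $5\eta\sqrt M$. By (4), it is entrywise within $\varepsilon$ of a vector in $U$. These vectors, with zero on the exceptional lines, form a tensor $\sum_{i\le k}g_i\otimes u_i$, where the $u_i$ span $U$ and the $g_i$ have order $T-1$. By Lemma 2.2(a), this tensor lies in $\mathcal R_n$ with $n=16kM^{T-2}/(T-1)=O(n_*)$.

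The four steps use $O(n_*+n_1+n_2)=O(n_*\log(L/\varepsilon))$ products in total. □

### 3.3 Resource bounds on connected domains

In (1), the logarithmic gain disappears as $\varepsilon\to0$. On a connected domain it persists, because neighboring samples of the target are close.

**Corollary 3.5** (Connected domains). *Let $X$ be connected, with an $r$-net of $M$ points, and let $\varepsilon>0$. Every continuous causal $F$ with $\omega_F(r)\le\varepsilon/2$ is approximated with error less than $\varepsilon$ by a scan with clock-only readout and width*

$$N\le C\,m\,\frac{M^{T-1}}T\min\left\{1,\ \frac{\log\log T}{\log T}+\frac TM\right\}.$$

The net chosen in Maruyama's proof satisfies $\omega_F(r)\le\varepsilon/2$, so this bound has the same $M$ as his.

*Proof.* By the last assertion of Theorem 3.1, we may assume that the minimum is below $1$, so $M>T$. Join two net points when their closed $r$-balls meet in $X$. This graph is connected. Two-color a spanning tree and let $J$ be the smaller color class. Then $|J|\le M/2$, and each index $i$ is equal or adjacent to some $\pi(i)\in J$.

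Let $\overline V_j=V^T_{\pi(j_1),\dots,\pi(j_T)}$. Passing through common points of the balls gives $\|V^T_j-\overline V_j\|_2\le2\omega_F(r)\le\varepsilon$. By Lemma 2.2(a) on the index set $J$, each coordinate of $\overline V$ lies in $\mathcal P_{16(M/2)^{T-1}/T}$. (If $|J|=1$, it is constant.)

As in step (ii) of the proof of Theorem 3.1, approximate $V^T-\overline V$ within $\varepsilon/4$ by a table with coordinates in $\mathcal P_{n(1/4)+32M^{T-2}}$. Earlier times again cost $O(mM^{T-2})$. Step (i) of that proof, with $\delta=\tau=\varepsilon/4$, completes the argument. □

## 4 Selective scans cannot be narrower

We use Warren's theorem (1968): $K\ge P$ real polynomials of degree at most $q$ in $P$ variables have at most $(4eqK/P)^P$ strict sign patterns. The same bound holds for the truth values of the inequalities $p_i\ge0$. Indeed, choose one witness for each pattern and add a sufficiently small positive constant to every polynomial.

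**Theorem 4.1** (Width lower bound). *Let $X$ consist of $M$ points, and let $0<\varepsilon\le1/100$. Assume either that $m\le T$, or that $m\le MT$ and readouts are clock-only. If scans of width $N$ approximate every causal $F$ with $\|F\|\le1$ to error less than $\varepsilon$, then*

$$N\ge\frac m{24}\cdot\frac{M^{T-1}}T\cdot\frac{\log(1/\varepsilon)}{\log(T/\varepsilon)}.$$

*Proof.* The final output is

$$\widehat y_T=\sum_{i=1}^NC_{:,i}(x_T,T)\sum_{s=1}^Tb_i(x_s,s)\prod_{k=s+1}^T\lambda_i(x_k,k).\tag{7}$$

Its table has $n=mM^T$ scalar entries. Each is a polynomial of degree at most $T+1$ in at most $P=3NMT$ selector values. The theorem is immediate if $P\ge n$, so suppose $\rho=n/P>1$.

For $y\in[0,1]^n$, take the target whose final table is $y/\sqrt m$ and whose earlier outputs vanish. Let $p$ be $\sqrt m$ times the final table of an approximating scan. Then $|p-y|\le\varepsilon\sqrt n$.

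Clip each entry of $p$ to $[0,1]$ and round it down to a multiple of $\varepsilon$. The result is within $2\varepsilon\sqrt n$ of $y$. It is determined by the inequalities $p_i\ge k\varepsilon$ for integers $1\le k\le1/\varepsilon$. By Warren's theorem there are at most $(4e(T+1)\rho/\varepsilon)^P$ possible results.

The balls of radius $2\varepsilon\sqrt n$ about these points cover the unit cube. Each has volume at most $(2\varepsilon\sqrt{2\pi e})^n\le\varepsilon^{n/2}$. Hence

$$\frac\rho2\log\frac1\varepsilon\le\log\rho+\log\frac{4e(T+1)}\varepsilon\le\frac\rho4\log\frac1\varepsilon+2\log\frac T\varepsilon.$$

Thus $\rho\le8\log(T/\varepsilon)/\log(1/\varepsilon)$, which is the claim. □

**Corollary 4.2** (Optimal width). *In the setting of Theorem 4.1, suppose that $M\ge T\log T$ and $\varepsilon\le1/\log T$. The least width that suffices for all targets with $\|F\|\le1$ is*

$$\Theta\left(m\,\frac{M^{T-1}}T\cdot\frac{\log(1/\varepsilon)}{\log(T/\varepsilon)}\right).$$

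*If $\varepsilon\le1/T$, the same formula holds for every $M\ge2$.*

*Proof.* Apply Theorem 3.1 with $r=0$. Under either hypothesis, the minimum in (1) is at most $6\log(1/\varepsilon)/\log(T/\varepsilon)$. Theorem 4.1 gives the matching lower bound. □

For $m=1$, the entire scan is specified by at most $3NMT$ numbers. If $M\ge T\log T$ and $\varepsilon=T^{-o(1)}$ as $T\to\infty$, this count is $o(M^T)$.

On a continuous domain, changing $M$ by a constant factor changes the width exponentially in $T$. It is therefore important that both bounds below have exactly the same $M$.

**Corollary 4.3** (Lipschitz targets). *Let $X=[0,1]^d$, $0<\varepsilon\le1/2$ and $M=(\lfloor1/(2\varepsilon)\rfloor+1)^d$. Let $N^*$ be the least width that achieves error less than $\varepsilon$ for all scalar causal maps that are $1$-Lipschitz in the maximum norm. Then*

$$c\,\frac{M^{T-1}}{T\log T}\le N^*\le64\,\frac{M^{T-1}}T.$$

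*Proof.* Put $k=\lfloor1/(2\varepsilon)\rfloor+1$. The centers of $k^d$ equal subcubes form a net of radius $1/(2k)<\varepsilon$. The last assertion of Theorem 3.1 gives the upper bound.

The cube also contains a grid of $k^d$ points with spacing $2\varepsilon$. Any assignment of values $\pm\varepsilon$ to the $M^T$ grid sequences is $1$-Lipschitz, and so extends to a $1$-Lipschitz function on $X^T$. An approximating scan must reproduce all its signs. Put $\rho=M^T/(3N^*MT)$. By (7) and Warren's theorem, either $\rho\le1$ or $2^\rho\le4e(T+1)\rho$. In both cases $\rho=O(\log T)$. □

For fixed $d$ and $T$, the optimal order is thus $\varepsilon^{-d(T-1)}$. One coordinate per sampled prefix gives $\varepsilon^{-dT}$.

## 5 Internal clocks and neural selectors

Maruyama's two implementation results preserve our upper bounds. His clock $c_t=c_{t-1}/2+1$, with $c_0=0$, takes distinct values at distinct times. Interpolate our selectors linearly between these values and extend them constantly outside their range. The gates remain in $(0,1)$ and the outputs are unchanged. A preliminary layer with one coordinate therefore replaces the external clock.

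His Proposition A.1 states that every scan is approximated uniformly by scans of the same width whose selectors come from a uniformly dense family of finite networks, with gates $e^{-\operatorname{softplus}(g)}$. Our error inequalities are strict, so the upper bounds hold for these scans. They form a subclass of Definition 2.1, so Corollaries 4.2 and 4.3 hold for them as well. The lower bounds concern a single token-dependent layer and do not cover general deep stacks.

## 6 Relation to existing approximation theorems

The closest result is Maruyama (2026), which supplies the model and the passage from factored tables to scans. Wang and Xue (2023) obtain universality from nonlinearities between layers. Cirone et al. (2024) describe the closures of dense and diagonal selective models in continuous time, and Yu and Erichson (2025) identify an obstruction caused by parameter sharing in S6. Berndt et al. (2026) use zero counting to bound the width of real diagonal models on a particular target. These results do not determine the width needed for all causal maps.

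The connection between product networks and tensor rank appears in Cohen et al. (2016). The order $M^{T-1}/T$ for exact rank is classical, and Lemma 2.2(a) only adds positivity to it. Its use of tangent spaces and rook coverings follows Catalisano et al. (2002), and the covering is a linear construction of the kind used by Blokhuis and Lam (1984). Proposition 3.2 goes below this order, which no exact decomposition valid for all tensors can do.

For a fixed number of variables, Bazarkhanov and Temlyakov (2015) study rates of approximation by sums of products. Malykhin (2022) obtained sharp rates by counting sign patterns, following Alon et al. (1985). The exponent in Corollary 4.3 is the one expected from that work, and Section 4 uses the same counting method. Khavari and Rabusseau (2021) apply Warren's theorem to the pseudo-dimension of tensor networks, with a logarithmic factor in the number of cores. Proposition 3.2 shows that for sums of products this factor is necessary, up to $\log\log T$.

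Section 3.2 combines several known ideas. Lindeberg replacement under Gaussian smoothing, with a second-moment bound at each step, is used by Zhai (2018). The undetectability of a weak product in Gaussian noise, including the logarithmic growth of the threshold with the order, is known from spiked tensor models (Montanari et al., 2015; Perry et al., 2020). Step (ii) resembles successive encoding of a Gaussian source (Venkataramanan et al., 2014). These works concern random objects. The biased tangent vectors and the reflection in step (iii) carry the gain over to every tensor. We know of no earlier form of Proposition 3.2.

## 7 Conclusion

The universal approximation theorem for clocked diagonal selective SSMs holds with the width (1). On vocabularies with $M\ge T\log T$, at accuracies $\varepsilon\le\min\{1/100,1/\log T\}$, this width is optimal up to an absolute constant for $m\le T$. It can lie below the parameter count by an unbounded factor.

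Some gaps remain. At constant accuracy on these vocabularies, the bounds differ by a factor of order $\log\log T$. For small vocabularies at moderate accuracy, and for the Lipschitz class, they differ by at most $O(\log T)$. The compression argument proves existence without giving an efficient algorithm, and its readout coefficients may be large.

## A Coverings and positive products

### A.1 Proof of Lemma 2.2(a)

We first find $\mathcal C\subset[M]^t$ of size at most $8M^{t-1}/t$ such that every index differs from a member of $\mathcal C$ in at most one position. One point suffices for $t=1$, so let $t\ge2$.

For $a\ge1$ and $b\ge0$, the space $\mathbb F_2^{a+b}$ is a union of at most $2^{b+1}$ subspaces of dimension $a$. We prove this by induction on $b$, the case $b=0$ being trivial.

- If $1\le b<a$, identify the space with $\mathbb F_2^{a-b}\times\mathbb F_{2^b}^2$. Take the products of the first factor with the $2^b+1$ lines through the origin in the second.
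- If $b\ge a$, identify it with $H\times\mathbb F_{2^b}$, where $H\subset\mathbb F_{2^b}$ has dimension $a$. The $2^b$ graphs $\{(x,\alpha x):x\in H\}$ cover all points with nonzero first coordinate. By induction, $\{0\}\times\mathbb F_{2^b}$ needs at most $2^{b-a+1}\le2^b$ more subspaces.

Take $a=\lfloor\log_2M\rfloor$ and $b=\lfloor\log_2t\rfloor-1$. We obtain a cover $H_1,\dots,H_t$, with repetitions allowed. Choose surjections $\pi_s:[M]\to H_s$ and put $\pi(j)=\sum_s\pi_s(j_s)$.

Let $\mathcal C=\pi^{-1}(g)$ be a smallest fiber. Its size is at most $M^t/2^{a+b}\le8M^{t-1}/t$. For any $j$, the difference $g-\pi(j)$ lies in some $H_s$. Changing only $j_s$ can therefore move $j$ into $\mathcal C$.

Assign every index to one such center $z\in\mathcal C$. The part of a tensor assigned to $z$ has the form

$$\sum_{s=1}^t e_{z_1}\otimes\dots\otimes a_s\otimes\dots\otimes e_{z_t},$$

where the $e_i$ are standard basis vectors and $a_s$ occupies position $s$. Write $a_s=a_s^+-a_s^-$ with both vectors strictly positive. This part equals

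$$\lim_{\tau\downarrow0}\frac1\tau\Big[\bigotimes_s(e_{z_s}+\tau a_s^+)-\bigotimes_s(e_{z_s}+\tau a_s^-)\Big]\in\mathcal P_2.$$

Summing over $z$ proves the claim. □

### A.2 Proof of Lemma 2.2(b)

Let $f$ be a combination of $n$ products. Add a large multiple of the all-ones vector to every factor, obtaining $f^+\in\mathcal P_n$. On expanding, every term of $f-f^+$ is constant in at least one index. Hence $f-f^+=\sum_{s=1}^Tg_s$, where $g_s$ does not depend on index $s$.

Apply part (a) to each $g_s$ as a tensor of order $T-1$, and insert an all-ones factor in position $s$. The total cost is at most $16TM^{T-2}/(T-1)\le32M^{T-2}$. Taking closures finishes the proof. □

## B Overlap estimates

We prove Lemma 3.4. For independent random products $v,v'$, set

$$q_s=\langle v_s,v_s'\rangle,\qquad\Lambda=\sum_{s=1}^T\log\frac1{1-q_s^2}.$$

The $q_s$ are independent, with density at most $\sqrt M(1-q^2)^{(M-3)/2}$ on $[-1,1]$. For $M\ge12$ and $j\in\{0,3\}$,

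$$\mathbb E\big[|q_s|^j(1-q_s^2)^{-M/4}\big]\le\sqrt M\int_{\mathbb R}|q|^je^{-Mq^2/8}\,dq\le C_0M^{-j/2},\tag{8}$$

where $C_0\ge1$ is absolute. We also use $|\psi(u)|\le|u|^3e^{|u|}$.

In each case we show that $\mathcal E=O(M^{14}C_0^TD^{-3/2})$. This is at most $D^{-4/3}$ for $M\ge T\ge T_0$, because $D^{1/6}=M^{T/6}$.

### B.1 Products and Gaussian tensors

For $T\ge4$ and $|q|<1$,

$$\log\frac1{1-q^2}=\sum_{j\ge1}\frac{q^{2j}}j\ge|q|^T\sum_{j\le T/2}\frac1j\ge\frac L2|q|^T.$$

The arithmetic–geometric mean inequality then gives $\Lambda\ge\frac{TL}2\prod_s|q_s|$. Hence

$$|\langle\beta v,\beta v'\rangle|=\beta^2\prod_s|q_s|\le M\Lambda/4.$$

By (8), independence and $\beta^2\le M^3$,

$$\mathcal E(\beta v)\le\beta^6\,\mathbb E\Big[e^{M\Lambda/4}\prod_s|q_s|^3\Big]\le M^9C_0^TD^{-3/2}.$$

For $W\sim N(0,\gamma I)$ with $\gamma=\beta^2/D$, direct integration gives

$$\mathcal E(W)=(1-\gamma^2)^{-D/2}-1-D\gamma^2/2=O(D^2\gamma^4)=O(M^{12}D^{-2}).$$

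### B.2 Tangent vectors

Write $z=z(v)$, $z'=z(v')$ and $u=\langle z,z'\rangle$. Let $a_s,a_s'$ be the vectors defining $z,z'$, and put

$$\Pi=\max_{s<t}\prod_{k\ne s,t}|q_k|.$$

Summand $s$ of $z$ and summand $t$ of $z'$ have inner product at most $|a_s||a_t'|\Pi$ in absolute value, also when $s=t$. Since $\sum_s|a_s|\le\sqrt T|z|$, and likewise for $z'$,

$$|u|\le\frac{MT}{16}\min\{1,T\Pi\}.\tag{9}$$

We claim that $\min\{1,T\Pi\}\le4\Lambda/T$. This is clear if $\Lambda\ge T/4$. Otherwise, $\sum_sq_s^2\le\Lambda$ and the arithmetic–geometric mean inequality give

$$\Pi\le\Big(\frac{2\Lambda}T\Big)^{(T-2)/2}\le\frac{2\Lambda}T\,2^{-(T-4)/2},$$

which proves the claim for $T\ge10$. Thus (9) yields both $|u|\le M\Lambda/4$ and $|u|\le M^3\Pi$.

Adding $w$ to $z$ and $z'$ changes their inner product by at most

$$|w|^2+|w|(|z|+|z'|)\le M^3D^{-1/2}\le1.$$

Therefore

$$\mathcal E(w+z(v))\le4e\,M^9\,\mathbb E\big[(\Pi^3+D^{-3/2})e^{M\Lambda/4}\big].$$

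Bound the maximum in $\Pi^3$ by a sum over pairs. Then (8) gives

$$\mathbb E\big[\Pi^3e^{M\Lambda/4}\big]\le T^2C_0^TM^{-3(T-2)/2},\qquad\mathbb Ee^{M\Lambda/4}\le C_0^T.$$

Since $T\le M$, we conclude that $\mathcal E(w+z(v))=O(M^{14}C_0^TD^{-3/2})$. □
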